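# A Square-Root Law for the Number of Shills in Soft Control under Position Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Li and Guo proved that one shill can bring $n$ agents of the planar Vicsek model from any headings in $[0,\pi)$ to the heading $\pi$. The time guaranteed by their proof is $n^{O(n)}$. We ask how many shills are needed to do this quickly. As in their work, shills may jump and may observe the whole state. We also allow a disturbance of size at most $w$ per step in the positions of the agents, so that $w=0$ is the original model. For any fixed speed $v$, radius $r>0$ and $w\ge0$, we construct a control law with $O(\sqrt n)$ shills that reaches accuracy $\varepsilon$ in $O(n\log(1/\varepsilon))$ steps from every such initial state. When $w>v$, the order $\sqrt n$ is sharp: with $c\sqrt n$ shills, every control law needs $\exp(cn^{1/5})$ steps in the worst case. For arbitrarily small $w>0$, every law with at most $cn^{1/4}$ shills needs $\exp(cn^{1/10})$ steps. The lower bounds use a disturbance chosen against the control law, and do not cover $w=0$.

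**Keywords:** Collective behavior, soft control, shill agent, Vicsek model, convergence time, robustness.

## I. Introduction

A flock governed by a local rule can be influenced by adding controlled agents that the others mistake for their own kind. Han, Li and Guo [1] introduced this method under the name *soft control*, called the added agents *shills*, and tested it on the model of Vicsek et al. [2]. Three questions decide whether the method is useful for a large group.

(I) ***Can a shill control the group at all?*** If the initial headings lie in $[0,\pi)$, it can. One shill that always visits the worst agent brings all headings to $\pi$ [1]. Han and Wang [3] later gave a strategy for a shill of limited speed.

(II) ***How long does it take?*** The proof in [1] guarantees progress of roughly $n^{-n}$ in every $n$ steps. It leaves open whether this slowness comes from the proof, from the control law, or from the problem itself.

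(III) ***How many shills make the control fast?*** A shill at every agent does so. The aim of soft control is to manage with far fewer.

We study (II) and (III) for control laws that must tolerate errors in the motion of the agents. A disturbance of size at most $w$, such as a gust of wind, may be added to each position at each step. It never acts on a heading, and only changes who meets whom. The proof in [1] uses nothing but the heading rule, so the answer to (I) is the same for every $w$.

For fixed speed $v$ and radius $r>0$, and initial headings in $[0,\pi)$, we show that $C\sqrt n$ shills reach any fixed accuracy in $O(n)$ steps. This holds for every fixed $w\geq 0$. Even for $w=0$, we know of no earlier polynomial bound that covers all initial positions with $o(n)$ shills.

In the other direction, any $w>0$ is enough to force stretched exponential time on every law with one shill, or with up to $cn^{1/4}$ shills. If $w>v$, the same is true up to $c\sqrt n$ shills. In that range of $w$, therefore, one shill suffices for eventual control, while order $\sqrt n$ shills are necessary and sufficient for control in polynomial time.

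Several earlier results are related. Liu, Han and Hu [4] estimated the proportion of fixed-heading leaders needed for a random initial state. Kurz [5] studied the trade-off between time and the number of strategic agents in the Hegselmann–Krause model, where the time is polynomial even without control.

Our lower bound builds on the fact that fluctuating degrees can make averaging exponentially slow. This appears in an example of Cao, Spielman and Morse, presented by Olshevsky and Tsitsiklis [6], and for random walks in [7]. Those examples have no controller. Here the mechanism must work in the plane, at bounded speed, while shills attack any part of it.

Our upper bound uses the idea of clearing a network along small cuts, known from the curing of epidemics [8] and from pursuit games [9], [10]. The order $\sqrt n$ occurs there for fixed grids and planar graphs. Here the graph moves, may contain large cliques, and is not confined to a bounded region.

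Section II gives the model and the results. Section III constructs the fast control law, Section IV proves the lower bounds, and Section V contains concluding remarks.

## II. Soft Control with Position Disturbances

There are $n$ ordinary agents and $k\ge1$ shills. Agent $i$ has position $x_i(t)\in\mathbb R^2$ and heading $\theta_i(t)$, and we write $u_i=(\cos\theta_i,\sin\theta_i)$. Its neighborhood $N_i(t)$ consists of all agents and shills at distance at most $r>0$, including itself. The ordinary agents obey

$$\theta_i(t+1)=\arg\sum_{j\in N_i(t)}u_j(t),\tag{1}$$

$$x_i(t+1)=x_i(t)+v\,u_i(t+1)+\xi_i(t),\qquad \|\xi_i(t)\|\le w.\tag{2}$$

If the sum in (1) vanishes, the agent keeps its heading. From now on, "agent" means ordinary agent.

A *control law* chooses the positions and headings of the shills at time $t$, without any constraint, from the history up to time $t$. It may depend on $n,k,r,v,w$. A *disturbance* is any sequence $\xi_i(t)$ obeying the bound in (2).

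***Theorem 1.*** *Let $r>0$ and $v,w\ge0$. There is a constant $C$, depending only on $(v+w)/r$, such that for $k\ge C\sqrt n$ some control law has the following property. For all initial positions, all initial headings in $[0,\pi)$, all disturbances and all $\varepsilon\in(0,\pi)$, every agent has heading in $[\pi-\varepsilon,\pi)$ whenever*

$$t\ge C\,(1+n/k)^2\log(2\pi/\varepsilon).$$

***Theorem 2.*** *Let $r,v,w>0$ and $0<\delta<1$. Consider either of two cases:*

*(a) $w>v$ and $M=n$;*

*(b) $w>0$ is arbitrary and $M=\sqrt n$.*

*There is $c=c(r,v,w,\delta)>0$ such that for $1\le k\le c\sqrt M$ there is an initial state, with all headings equal to $0$, that has the following property. For every control law there is a disturbance under which at least $(1-\delta)n$ agents have headings in $[-\delta,\delta]$ at each time*

$$t\le\exp\big(c\,(M/k)^{2/5}\big).$$

The disturbance at time $t$ will depend only on events up to time $t$. Theorem 2 therefore also holds on every sample path of a randomized law, provided the disturbance may react to the shills.

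Let $T_\varepsilon(n,k)$ be the least time after which some law keeps all headings within $\varepsilon$ of $\pi$, for all initial states with headings in $[0,\pi)$ and all disturbances. Theorem 1 and Theorem 2(a), with $\delta=1/2$, give the square-root law.

***Corollary 3.*** *Let $r>0$ and $w>v>0$. There are $c,C>0$ such that, for $0<\varepsilon\le1$,*

$$T_\varepsilon(n,k)\ge e^{cn^{1/5}}\ \text{ if } k\le c\sqrt n,\qquad T_\varepsilon(n,k)\le Cn\log(2\pi/\varepsilon)\ \text{ if } k\ge C\sqrt n.$$

## III. A Fast Control Law

The law works in phases. Each phase lifts all headings above a threshold slightly higher than the current minimum. Once an agent is above the threshold, only a neighbor below it can pull it back. Low headings thus spread like an infection of bounded speed, and the task is to cut every route along which they could survive.

Let $\rho=\lceil 2(r+v+w)/r\rceil$. Choose the unit of length so that $r=2/\rho$, which gives $r+v+w\le1$. Partition the plane into unit *cells* by the integer grid, and each cell into $\rho^2$ small squares of side $r/2$. Put

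$$q=\Big\lfloor\frac{k}{2\rho^2}\Big\rfloor,\qquad \kappa=\min\Big\{1,\frac{k}{72n}\Big\},\qquad \gamma=\frac\kappa7.$$

We assume $k\ge4\cdot10^4\rho^2\sqrt n$, so that $q\ge k/(4\rho^2)\ge10^4\sqrt n$.

At the start of a phase, let $\phi=\min_i\theta_i$ and $\Delta=\pi-\phi$. During the phase all shills have heading $\phi+\Delta/2$. An agent is *low* if its heading is less than $\theta^*=\phi+\gamma\Delta$.

At each step the law selects at most $q$ cells. These cells, and the agents in them, are *treated*. For each small square $Q$ of a treated cell, the law puts $\lceil\kappa n_Q\rceil$ shills at the center of $Q$, where $n_Q$ is the number of agents within distance $r$ of $Q$. An agent is counted in at most 36 of the numbers $n_Q$, so at most $36\kappa n+\rho^2q\le k$ shills are used. The others are placed out of range.

A *trail* over an interval of steps is a sequence of agents $(j_t)$ such that $j_t$ is not treated at time $t$ and

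$$\|x_{j_{t+1}}(t+1)-x_{j_t}(t)\|\le1.$$

The cells are selected by Lemma 5 below, applied to the set of all agents.

***Proof of Theorem 1.*** Suppose that some agent is low at the end of a phase. Applying Lemma 4 backward in time, we find for each step $t$ of the phase an agent $j_t$ that is low at time $t+1$ and untreated at time $t$, with $j_t\in N_{j_{t+1}}(t+1)$. Since $r+v+w\le1$, these agents form a trail. Lemma 5 excludes this.

Each phase therefore multiplies $\Delta$ by at most $1-\gamma$, and the minimum heading never falls below its value at the start of the phase. By Lemma 5, a phase lasts at most $48n/q+1\le192\rho^2n/k+1$ steps. After $\lceil\gamma^{-1}\log(\pi/\varepsilon)\rceil$ phases we have $\Delta\le\varepsilon$. Since $\gamma^{-1}\le504(1+n/k)$, the theorem follows. ∎

It remains to prove the two lemmas.

***Lemma 4.*** *Throughout a phase, the headings of the agents stay in $[\phi,\pi)$. An agent that is low at time $t+1$ was untreated at time $t$, and had a low agent in its neighborhood at time $t$.*

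***Proof.*** For $0\le\psi<\pi$, a nonempty sum of unit vectors with angles in $[\psi,\pi)$ is nonzero and has its angle in $[\psi,\pi)$. Taking $\psi=\phi$ proves the first statement. Taking $\psi=\theta^*$ shows that an agent with no low neighbor is not low at the next step.

Now let agent $i$ be treated and lie in the small square $Q$. It has at most $n_Q$ ordinary neighbors and sees at least $\kappa n_Q$ shills. Since $\Delta/4\le(1/2-\gamma)\Delta\le\pi/2$,

$$\sum_{j\in N_i(t)}\sin(\theta_j(t)-\theta^*)\ \ge\ -n_Q\gamma\Delta+\kappa n_Q\frac{\Delta}{2\pi}\ >\ 0.$$

Thus $\sin(\theta_i(t+1)-\theta^*)>0$. As $\theta_i(t+1)\in[\phi,\pi)$, the agent is not low at time $t+1$. ∎

***Lemma 5.*** *Let $q\ge10^4\sqrt n$ and*

$$F(a)=\frac{24a}{q}\Big(1+\sqrt{a/n}\Big).$$

*For any set $A$ of $a$ agents and any starting time, there is a strategy that treats at most $q$ cells per step, lasts at most $\max\{1,F(a)-2\}$ steps, and leaves no trail over these steps that consists only of agents of $A$.*

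***Proof.*** We say that such a strategy *clears* $A$, and use induction on $a$. If $a\le q$, one step suffices: treat every cell containing an agent of $A$.

Let $a>q$ and $D=F(a)$. Then

$$D\le\frac{48a}{q}\le\frac{a}{200\sqrt n}\le\frac{\sqrt a}{200}.\tag{3}$$

Call the positions at the starting time *initial*. Within $D$ steps an agent moves at most $D$, and so does a trail. Hence, for a trail lasting at most $D$ steps:

- the trail stays within $2D$ of the initial position of each of its agents;
- the initial positions of any two of its agents are within $3D$ of each other.

For each of the two coordinates, consider the interval from the $\lceil a/8\rceil$-th smallest to the $\lceil a/8\rceil$-th largest initial value in $A$. Fewer than $a/4$ of the values lie outside it. There are two cases.

(i) *One of the intervals has length at least $\sqrt a$.* For $z$ in its interior, let $A_1$ consist of the agents of $A$ whose initial coordinate is less than $z$, and let $A_2=A\setminus A_1$. Their sizes $a_1,a_2$ lie in $[a/8,7a/8]$. Let $B$ consist of the agents of $A$ whose initial coordinate is within $3D$ of $z$. Averaging over $z$ and using (3), we can choose $z$ so that

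$$|B|\le6D\sqrt a\le\frac{a^{3/2}}{32\sqrt n}<a.$$

Clear $A_1$, then $A_2$, then $B$. Since $F(a_i)\ge3$, this takes at most $F(a_1)+F(a_2)+F(|B|)-3$ steps. As $1-\sqrt{7/8}>1/16$,

$$F(a)-F(a_1)-F(a_2)=\frac{24\,(a^{3/2}-a_1^{3/2}-a_2^{3/2})}{q\sqrt n}\ge\frac{3a^{3/2}}{2q\sqrt n}\ge\frac{48|B|}{q}\ge F(|B|).$$

So the total duration is at most $F(a)-2$.

A trail in $A$ over all these steps contains an agent of $A_2$, because $A_1$ was cleared. Likewise it contains an agent of $A_1$. Each of its agents therefore starts within $3D$ of agents on both sides of $z$, and so belongs to $B$. This is impossible, because $B$ was cleared.

(ii) *Both intervals are shorter than $\sqrt a$.* The set $A_1$ of agents of $A$ that start in their product has more than $a/2$ members. A trail of duration at most $D$ that contains an agent of $A_1$ stays within $2D$ of this rectangle. By (3), all such trails lie in one array of $W\times W$ cells, where $W=\lfloor2\sqrt a\rfloor$.

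We sweep this array. Number its columns from $0$, and let $p=\lfloor q/W\rfloor-1\ge q/(2W)$. At step $i=0,1,\dots$, treat those of its columns numbered $ip,\dots,(i+1)p$. Suppose a trail in the array is in column $ip$ or beyond at step $i$. Being untreated, it is then beyond column $(i+1)p$. At the next step it is therefore in column $(i+1)p$ or beyond. By induction, no trail in the array survives

$$\lceil W/p\rceil\le 2W^2/q+1\le9a/q$$

steps.

After the sweep, clear $A\setminus A_1$. The total duration is at most $9a/q+F(a)/2+1$. This is at most $F(a)-2$, because $F(a)/2\ge12a/q$ and $a>q$. The sweep excludes trails that contain an agent of $A_1$, and the second part excludes all other trails in $A$. ∎

## IV. Why Fewer Shills Cannot Be Fast

Rule (1) does not conserve the sum of the headings. Let three agents stand in a line, with the middle one adjacent to the other two, and with small headings $(x,0,x)$. After one step the headings are approximately $(x/2,\,2x/3,\,x/2)$, so their sum has fallen from $2x$ to $5x/3$.

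By repeating such meetings, a block of agents can erase the effect of the shills up to an exponentially small remainder. The disturbance spreads the damaged agents evenly among many blocks, and lets each block repair itself. Spreading takes order $\sqrt n$ steps, in which $c\sqrt n$ shills can reach only a small fraction of the group.

**Parameters.** In this section headings lie in $(-\pi,\pi]$, and implied constants depend only on $r,v,w,\delta$. Put

$$\zeta=\frac\delta{20},\quad \alpha=\min\Big\{\frac1{200},\frac\delta2,\frac w{4v}\Big\},\quad \lambda=0.98,\quad \mu=0.92,\quad d_\ell=\alpha\lambda^\ell.$$

Let $h$ be the least integer with $\pi2^{-h}\le d_2$. For a small constant $\eta>0$, put

$$s=3\lfloor\eta(M/k)^{1/5}\rfloor,\quad S=s^2,\quad L=\lfloor\zeta S/6\rfloor,\quad N=\big(s\lfloor\sqrt M/s\rfloor\big)^2.$$

We fix $\eta$ first and $c$ afterward. Since $M\ge M/k\ge c^{-2}$, a small $c$ makes $n$ and $s$ as large as we wish. In particular, we may assume $N\ge M/4$, $L\geq4$ and $3^h\le\zeta S/2$.

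**The initial state.** Let $m=1$ in case (a), and $m=\lfloor n/N\rfloor\ge N$ in case (b). A *stack* is a set of $m$ agents with the same position and heading. Its members receive the same disturbance, so they stay together.

Place $N$ stacks with heading $0$ on a $\sqrt N\times\sqrt N$ grid of spacing $10r$. Divide the grid into $s\times s$ *blocks*, and each row of each block into consecutive *triples* of sites. The remaining agents number at most $2s\sqrt n$ in case (a) and at most $\sqrt n$ in case (b), hence at most $\delta n/2$. Give them heading $0$, and place them too far away to reach the grid in the time considered.

In case (a) the grid is at rest. The disturbance can cancel the velocity of a stack and move it by any vector of length at most $w-v$.

In case (b) the grid moves with velocity $(v,0)$. The disturbance can move a stack relative to the grid by any vector of length at most $w/2$, provided that

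$$|\theta|\le2\alpha\quad\text{for every stack.}\tag{4}$$

We will verify (4) in that case. A shill *touches* a stack if it is within distance $r$ of it. The disturbance performs two kinds of operations.

**Rearrangements.** Any permutation of an $\ell\times\ell$ grid can be carried out in at most $3\ell$ rounds of disjoint swaps of adjacent sites [11]. In a swap, the two stacks step aside by $2r$ in opposite directions, pass each other, and step back onto the grid. Thus any permutation takes $O(\ell)$ steps. During it, distinct stacks stay at least $4r$ apart. They do not interact, and a shill touches at most one of them per step.

**Meetings.** Take the middle site of a triple as the origin.

- In a *line meeting*, the outer stacks move symmetrically to $(\pm r,0)$. Each is then adjacent to the middle stack but not to the other.
- In a *triangle meeting*, the middle stack first moves to $(0,\sqrt3r/2)$. The outer stacks then move symmetrically to $(\pm r/2,0)$, where all three become adjacent.

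In both cases the stacks return at once along the same paths. A meeting takes $O(1)$ steps, and its stacks are adjacent at exactly one of them. They remain more than $2r$ from all other stacks.

For a *baseline* $b\ge0$, the *excess* of a heading $\theta$ is $\max\{|\theta|-b,0\}$. A stack is *clean* if its excess is zero. The following proof uses Lemmas 6 and 7, which are proved after it.

***Proof of Theorem 2.*** The disturbance works in rounds. At the start of each round there is a baseline $b\le\alpha/2$ and a set of at least $(1-\zeta)N$ *marked* stacks, all of them clean. Initially $b=0$ and every stack is marked. A round has two parts.

*Spreading.* Rearrange the whole grid so that each block receives at most $\zeta S+1$ unmarked stacks, each sharing its triple with two marked stacks. Hold triangle meetings in these triples. Then unmark all participants, as well as all stacks touched so far in the round. This part lasts $\tau_1=O(\sqrt N)$ steps.

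*Repair.* In each block in which at least half of the stacks are marked, carry out the operations of Lemma 7. The other blocks wait. This part lasts $\tau_2=O(s^3)$ steps, and raises the baseline by $3^hSd_L$.

Call a block *failed* if it was less than half marked after spreading, or if it was touched during repair. Unmark all stacks in failed blocks. In each other block, mark exactly the $S-3L$ clean stacks given by Lemma 7.

First we count the stacks in failed blocks. The meetings in the spreading part involve at most $3\zeta S+3\le S/4$ stacks per block. A block that is less than half marked therefore contains at least $S/4$ other stacks that were touched, and there are at most $k\tau_1$ of these in all. During repair, a shill touches at most one block per step. So the number of stacks in failed blocks is at most

$$X=4k\tau_1+k\tau_2S=O(k\sqrt N+ks^5)=O\big((c+\eta^5)N\big).$$

Choose $\eta$, and then $c$, so small that

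$$X\le\min\{\zeta/2,\ \alpha/8\}\,N.\tag{5}$$

At the end of the round at most $X+3LN/S\le\zeta N$ stacks are unmarked, as required.

By the last statement of Lemma 7, at any time in the round the number of stacks with $|\theta|>2\alpha$ is at most

$$3\zeta N+k\tau_1+k\tau_2S+3^hN/S\le4\zeta N.$$

Since $2\alpha\le\delta$, at least $(1-4\zeta)(1-\delta/2)n\ge(1-\delta)n$ agents have headings in $[-\delta,\delta]$.

Next we verify (4) in case (b), by induction on time. Suppose all ordinary neighbors of a stack satisfy $|\theta|\le H\le2\alpha$. Their unit vectors add up to a vector with angle in $[-H,H]$ and length at least $m\cos2\alpha$. The shills turn this vector by at most

$$\arcsin\frac{k}{m\cos2\alpha}\le\frac{2k}{m}.$$

Over a whole round these bounds add up to $g=2k(\tau_1+\tau_2)/m$. By (5) and $m\ge N$, we have $g\le\alpha/4$.

Assume that all stacks satisfy $|\theta|\le\alpha/2+2g$ at the start of a round, as they do initially. Then $|\theta|\le\alpha/2+3g\le2\alpha$ throughout the round, which is (4).

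To recover the assumption, let $g_1$ be the part of $g$ accumulated before the triangle meetings of the spreading part. At that moment, the stacks marked at the start of the round are clean for the baseline $\alpha/2+g_1\le\alpha$. Each other stack has excess at most $2g$ for this baseline, and meets two of the clean ones. By Lemma 6(ii), the meetings reduce the largest excess to at most $g$, before the effect of the shills is added. The shills add at most $g-g_1$ in the rest of the round. Hence $|\theta|\le\alpha/2+2g$ again at its end.

Finally, the baseline stays at most $\alpha/2$ for at least

$$\Big\lfloor\frac{\lambda^{-L}}{2\cdot3^hS}\Big\rfloor$$

rounds. For large $S$ this exceeds $\exp(\zeta S/600)$. Since $S\ge\eta^2(M/k)^{2/5}$, the theorem follows on taking $c\le\zeta\eta^2/600$. ∎

***Lemma 6.*** *Let $0\le b\le\alpha$, and let $\theta$ be the angle of a sum of unit vectors with angles $\theta_j$.*

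*(i) If all $|\theta_j|\le2\alpha$, the excess of $\theta$ is at most $1.0002$ times the mean excess of the $\theta_j$.*

*(ii) Suppose there are three vectors, two with excess $0$ and one with excess $e$. Then the excess of $\theta$ is at most $\pi/2$. If $e\le\pi/2$, it is at most $e/2$.*

***Proof.*** (i) By symmetry we may assume $\theta>b$. Then

$$\theta-b\le\tan(\theta-b)=\frac{\sum_j\sin(\theta_j-b)}{\sum_j\cos(\theta_j-b)}.$$

Each term of the numerator is at most the excess of $\theta_j$. Each term of the denominator is at least $\cos3\alpha\ge1/1.0002$.

(ii) The first two vectors add up to a vector of length at least $2\cos b>1$ and angle $\psi\in[-b,b]$. Adding a unit vector turns it toward that vector by at most half the angle between them, hence by at most $\pi/2$. If $e\le\pi/2$, then $|\theta_3-\psi|<\pi$, so $\theta=(1-\nu)\psi+\nu\theta_3$ with $0\le\nu\le1/2$. This gives $|\theta|\le b+e/2$. ∎

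***Lemma 7.*** *Suppose that at least half of the stacks in a block are marked, that these are clean for the baseline $b$, and that $b'=b+3^hSd_L\le\alpha$. There is a sequence of operations inside the block, determined by the marks and lasting $O(s^3)$ steps, with the following properties.*

*If the block is not touched, then at the end $S-3L$ specified stacks are clean for the baseline $b'$. Until the block is first touched, the number of its stacks with $|\theta|>2\alpha$ is at most $3^h$ plus the initial number of unmarked stacks.*

***Proof.*** A *ladder* consists of $3L$ stacks assigned to levels $\ell=1,\dots,L$. Level $\ell$ has two *outer* stacks of excess at most $d_\ell$ and one *middle* stack of excess at most $\mu d_\ell$. Any $3L$ marked stacks form a ladder, and we fix one. The other marked stacks form the *reserve*, which has at least $S/2-3L\ge3^h$ members.

We first show that a ladder can take in any stack of excess at most $d_2$, give back a clean stack, and remain a ladder. The cost is a rise of $d_L$ in the baseline.

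Hold a line meeting at every level. All headings involved have modulus at most $2\alpha$. By Lemma 6(i), the outer stacks of level $\ell$ now have excess at most

$$1.0002\cdot\frac{1+\mu}2\,d_\ell\le\lambda^2d_\ell=d_{\ell+2},$$

and the middle stack has excess at most

$$1.0002\cdot\frac{2+\mu}3\,d_\ell\le\mu\lambda^{-3}d_\ell=\mu d_{\ell-3}.$$

Here $(1+\mu)/2=0.96$ and $\lambda^2=0.9604$, while $(2+\mu)/3<0.974$ and $0.977<\mu\lambda^{-3}<\lambda$.

Move the outer stacks up two levels and the middle stacks down three levels. It remains to fill the places at the two ends.

- At the bottom, three middle stacks have left. Their excess is at most $\mu\lambda^{-3}d_1\le d_2$. Together with the incoming stack, they fill the four outer places of levels 1 and 2.
- At the top, four outer stacks have left, each with excess less than $d_L$. Raising the baseline by $d_L$ makes them clean and increases no excess. Three of them fill the middle places of levels $L-2$, $L-1$ and $L$. The fourth is given back.

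This proves the claim about ladders.

Now take one unmarked stack, whose heading is arbitrary. Let it meet two reserve stacks in a triangle. Then let each of these three meet two new reserve stacks, and continue for $h$ generations in all. This uses $3^h-1$ reserve stacks. By Lemma 6(ii), it produces $3^h$ stacks of excess at most $\pi2^{-h}\le d_2$. Pass them through the ladder one at a time, and add the $3^h$ clean stacks given back to the reserve. The reserve has gained one member, and the baseline has risen by $3^hd_L$.

Repeat this for each initially unmarked stack. The baseline never exceeds $b'$, and at the end all $S-3L$ stacks outside the ladder are clean. There are at most $S(h+3^h)$ rounds of simultaneous meetings. Each is preceded by a rearrangement of the block lasting $O(s)$ steps, so the total time is $O(s^3)$.

Stacks in the ladder or in the reserve always have $|\theta|\le2\alpha$. The only other stacks are the unmarked ones still waiting and at most $3^h$ being processed. This proves the last statement. ∎

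## V. Concluding Remarks

For initial headings in $[0,\pi)$, one shill eventually controls the group, however the positions are disturbed. A guarantee of polynomial time needs many more. Under any positive bound on the disturbance, the number of shills must grow like a power of $n$, and for $w>v$ its exact order is $\sqrt n$. The obstacle lies in the averaging rule: changing neighborhoods can erase the influence of a shill, even though nothing else acts on the headings.

Three questions remain open here.

1. For $w=0$, we have shown that $O(\sqrt n)$ shills give polynomial time, but we have not decided whether one shill does. By Theorem 2(b), a proof that it does could not tolerate a worst-case position error of any fixed positive size.
2. For $0<w\le v$, the number of shills needed is located only between the orders $n^{1/4}$ and $n^{1/2}$.
3. Above the threshold, the optimal time is not determined. For $k<n$, a group concentrated at one point with a common heading turns by at most $\arcsin(k/n)$ per step. For fixed accuracy, the optimal time therefore lies between the orders $n/k$ and $(n/k)^2$.
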